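# Minimax rates for Voronoi depths of sparsely and partially observed functional data over multidimensional supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the integrated depth of partially observed functional data. Each of $n$ functions is examined without noise at $m\ge2$ independent random locations of a $d$-dimensional support, and values are missing completely at random. We introduce a multilevel version of the Voronoi Depth of Cavazzutti et al. [2027]. Under continuity assumptions it is strongly consistent, uniformly over all query functions and all windows of positive measure, even when $m$ stays fixed. For $\beta$-Hölder paths, $\alpha$-Hölder marginal distribution functions and a Hölder condition on the missingness, we prove a finite-sample bound whose rate has three regimes, according to the sign of $\alpha-d/(d+\beta)$. For $d\ge2$ and windows of measure bounded below, this rate is minimax, logarithms included. The one exception is $d=2$, $\beta=1$, $\alpha>2/3$, where it is minimax up to a factor $(\log n)^{5/4}$.

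**Keywords:** control variates, data depth, incomplete functional data, minimax rate, sparse design.

## 1 Introduction

In this work, we ask how many measurements are needed to estimate the depth of functional data on a multidimensional support, such as a lake, an organ or the surface of the Earth. Such data are recorded at finitely many sites, and large regions may be missing. Depth-based medians, boxplots and tests inherit the resulting error.

The integrated depth goes back to Fraiman and Muniz [2001], and its theory was developed by Claeskens et al. [2014] and Nagy et al. [2016b]. Nagy et al. [2016a] proved consistency for discretely observed curves, and Nagy and Ferraty [2019] obtained uniform rates for noisy curves. Sguera and López-Pintado [2021] and Qu et al. [2022] proposed depths for sparse or irregular designs. Elías et al. [2023] introduced the Partially Observed Integrated Functional Depth (POIFD), whose uniform consistency was established by Elías and Nagy [2025].

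The closest work is Cavazzutti et al. [2027]. They extend the POIFD to non-convex multidimensional supports and estimate it by the Partially Observed Voronoi Depth (POVD), which averages each function over the cells of a Voronoi tessellation. Their Theorem 1 states that the POVD is uniformly consistent over windows of measure at least $G>0$. It gives no rate, and its condition V3 requires the number of measurements of every function in every cell to diverge. The other consistency results for discretely observed integrated depths that we know of also require $m\to\infty$.

We improve this theorem for noiseless measurements at independent random locations, using a new estimator, the Multilevel Voronoi Depth (MLVD). Under continuity assumptions, Theorem 1 below gives strong uniform consistency without V3, without $m\to\infty$ and without a lower bound on the window. Under the Hölder conditions H1–H3 of Section 2, and for fixed $G>0$, Theorem 2 gives the rate

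$$
r(n,m)=n^{-1/2}+
\begin{cases}
\left(\dfrac{\log m}{n\,m^{\alpha(\beta+d)/d}}\right)^{\kappa}, & \alpha>\alpha_*,\\[3mm]
N^{-\kappa}\log N, & \alpha=\alpha_*,\\[2mm]
\left(\dfrac{\log N}{N}\right)^{\alpha\beta/(\alpha\beta+d)}, & \alpha<\alpha_*,
\end{cases}\tag{1}
$$

where

$$N=nm,\qquad \kappa=\frac{\beta}{2\beta+d},\qquad \alpha_*=\frac d{d+\beta}.$$

Theorem 3 shows that no estimator does better when $d>2\beta$ or $\alpha\le\alpha_*$, and that at most a logarithmic factor can be gained when $d=2\beta$. Proposition 2 shows that a new estimator is needed: with at most $m$ cells, as V3 requires, the original construction has worst-case error at least of order $m^{-\alpha\beta/d}$, however large $n$ is. For Lipschitz fields with bounded marginal densities on a surface, it therefore needs $m\gtrsim n$ to reach the rate $n^{-1/2}$, whereas $m\gtrsim(n\log n)^{2/3}$ suffices for the MLVD.

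For noisy data and a location function of smoothness $\beta$, the known threshold for the parametric rate is $m\asymp n^{d/(2\beta)}$ [Cai and Yuan, 2011, Kalogridis et al., 2026]. For $\alpha=1$, the threshold implied by (1) is lower by a power of $n$, because nearby values of the same noiseless path can be compared.

Our estimator builds on three existing ideas. Nearest-neighbor estimation of conditional distributions is classical [Stone, 1977]. Nearest-neighbor control variates were developed by Leluc et al. [2023] and, with sample splitting, by Blanchet et al. [2023]; Kassi and Patilea [2025] use them for the mean of random functions. Smoothed indicators and telescoping sums are used in multilevel Monte Carlo for distribution functions [Giles et al., 2015].

Section 2 sets out the model, and Section 3 defines the MLVD. Sections 4 and 5 contain the upper and lower bounds. Section 6 discusses what remains open.

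## 2 Framework and definitions

Let $(S,d_S)$ be a compact metric space of diameter one, with closed balls $B_r(s)$. It carries a reference probability measure $\lambda$ and a design probability measure $\mu$, which need not be known. Throughout, we assume that for some $d\ge1$ and $c_S\ge1$,

$$c_S^{-1}r^d\le\lambda(B_r(s))\le c_Sr^d\quad(s\in S,\ 0<r\le1),\qquad c_S^{-1}\lambda\le\mu\le c_S\lambda .$$

The first condition holds for the normalized volume on closures of bounded Lipschitz domains, convex or not, and on compact connected Riemannian manifolds.

### 2.1 *Integrated depth for partially observed data*

Let $X$ be a random element of $\mathcal C(S)$ with continuous marginal distribution functions $F_s$. It is observable on a random compact set $O$, independent of $X$, and we write $Q(s)=\Pr(s\in O)$. For a Borel query function $x$ and a Borel window $o$ with $\lambda(o)>0$, the target is

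$$\mathrm{POIFD}(x,o)=\frac{\int_o\psi(F_s(x(s)))\,\phi(Q(s))\,d\lambda(s)}{\int_o\phi(Q(s))\,d\lambda(s)}.\tag{2}$$

Here $\psi,\phi:[0,1]\to[0,1]$ are Lipschitz, and $\phi>0$ on $(0,1]$. For the lower bounds we also assume that $\psi(0)=0$ and that $\psi(p')-\psi(p)\ge c_\psi(p'-p)$ for $0\le p\le p'\le1/4$, with $c_\psi>0$. The simplicial depth, $\psi(p)=2p(1-p)$, and the halfspace depth, $\psi(p)=\min(p,1-p)$, satisfy all these conditions.

### 2.2 *Sampling scheme and regularity*

Let $(X_i,O_i)$, $i\le n$, be independent copies of $(X,O)$, with $n\ge2$. Unit $i$ is examined at $s_{i,1},\dots,s_{i,m}$, with $m\ge2$. All locations are i.i.d. with law $\mu$ and independent of the units. We record each location and the value there of

$$Y_i(s)=\begin{cases}X_i(s),&s\in O_i,\\+\infty,&s\notin O_i.\end{cases}$$

Thus we know where a value is missing, as for a pixel hidden by a cloud. For $u\in\mathbb R$, put

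$$H_s(u)=\Pr(Y(s)\le u)=Q(s)F_s(u).$$

For $\alpha,\beta,q\in(0,1]$ and $L>0$, let $\mathcal M$ be the class of laws of $(X,O)$ that satisfy, for all $s,t\in S$ and $u,u'\in\mathbb R$:

- **H1:** $|X(s)-X(t)|\le L\,d_S(s,t)^\beta$ almost surely.
- **H2:** $|F_s(u)-F_s(u')|\le L|u-u'|^\alpha$.
- **H3:** $Q(s)\ge q$ and $\Pr(\mathbb I_O(s)\ne\mathbb I_O(t))\le L\,d_S(s,t)^\beta$.

Condition H2 with $\alpha=1$ means that the marginal densities are bounded. Condition H3 holds, for example, when a uniformly placed cap of a sphere is missing.

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d,c_S,\alpha,\beta,L,q,\psi,\phi$. We write $\|\cdot\|_\infty$ for the supremum over $u\in\mathbb R$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.3 *Uniform error*

For an estimator $\widehat D$ and $G\in[0,1]$, let

$$\mathrm{Err}_G(\widehat D)=\sup\big\{|\widehat D(x,o)-\mathrm{POIFD}(x,o)|:\ x,o\text{ Borel},\ \lambda(o)\ge G,\ \lambda(o)>0\big\}.$$

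Outer probabilities are understood where needed.

Here the reference sample is discretely observed, while the query is given exactly. In Cavazzutti et al. [2027] the query is also discretized, and on that literal reading no method is uniformly consistent over $\mathcal C(S)$. To see this, let $X$ be constant with a uniform value in $[0,1]$, and take $O=S$ and the simplicial depth. Compare $x\equiv1/2$ with a continuous function equal to $1/2$ at the query's measurement locations and to $-1$ outside a set of small measure. The measurements coincide, but the depths differ by nearly $1/2$. We treat discretized queries in Remark 2.

## 3 Multilevel Voronoi Depth

### 3.1 *Definition*

Fix $s\in S$. Split the locations of each unit into the first $\lceil m/2\rceil$ and the rest. Let $t_i$ and $t_i'$ be the locations nearest to $s$ in the two halves. Relabel the units so that $d_S(s,t_1)\le\dots\le d_S(s,t_n)$, breaking all ties by index. For $k\le n$, define

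$$A_k(u)=\frac1k\sum_{i\le k}\mathbb I\{Y_i(t_i)\le u\},\qquad A_k'(u)=\frac1k\sum_{i\le k}\mathbb I\{Y_i(t_i')\le u\}.$$

For $w\ge0$, let $\Pi_wf(u)=\int_0^1f(u+yw)\,dy$. Given widths $w_l=2^{-l}w_0$ and integers $1\le k_l\le n$, for $l=0,\dots,J$, put

$$\widehat H_s=\Pi_{w_0}\big(A_n'+A_{k_0}-A'_{k_0}\big)+\sum_{l=1}^J\big(\Pi_{w_l}-\Pi_{w_{l-1}}\big)A_{k_l}.\tag{3}$$

The term $A_n'$ is the empirical distribution function of Voronoi reconstructions of all units. The difference $A_{k_0}-A_{k_0}'$ corrects its bias, and has small variance because it compares two values of the same path. The sum restores the details removed by $\Pi_{w_0}$.

Let $\widehat Q_s$ be $\lim_{u\to\infty}\widehat H_s(u)$ clipped to $[0,1]$. Let $\widehat F_s$ be $\widehat H_s/\widehat Q_s$ clipped to $[0,1]$. Ratios with zero denominator are set to zero.

**Definition 1** (Multilevel Voronoi Depth)**.** Take a deterministic Voronoi tessellation with seeds $\xi_1,\dots,\xi_K$. Let $\xi(s)$ be the seed nearest to $s$, and let $\nu=\sup_sd_S(s,\xi(s))$. Then $\mathrm{MLVD}(x,o)$ is given by (2), with $F_s$ and $Q(s)$ replaced by $\widehat F_{\xi(s)}$ and $\widehat Q_{\xi(s)}$.

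The cells need not contain any measurement, so the tessellation may be arbitrarily fine.

### 3.2 *Choice of the levels*

Let $m_*=\lceil n^{d/(2\alpha\beta)}\rceil$. Substitution in (1) shows that $r(n,m)\asymp n^{-1/2}$ for all $m\ge m_*$. We therefore keep at most $m_*$ locations per unit, and assume $m\le m_*$ in what follows in this section. Then

$$\log N\asymp\log n,\qquad n\,m^{-\alpha\beta/d}\gtrsim n^{1/2}.\tag{4}$$

Let $\theta=\{\alpha(\beta+d)-d\}/(2\beta+d)$, which has the sign of $\alpha-\alpha_*$. Put $\Lambda_l=\log(e/w_l)$ if $\theta\neq0$, and $\Lambda_l=1$ if $\theta=0$. We choose

$$
\begin{gathered}
w_0=m^{-\beta/d},\qquad e_l=(\Lambda_l/N)^\kappa w_l^\theta,\\
J=\min\{l\ge0:w_l^\alpha\le e_l\},\qquad k_l=\min\{n,\lceil\Lambda_lw_l^\alpha/e_l^2\rceil\}.
\end{gathered}\tag{5}
$$

The number $J$ is finite because $\alpha-\theta=\kappa(\alpha+d/\beta)>0$.

## 4 Theoretical properties of Multilevel Voronoi Depth

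### 4.1 *Consistency*

We first reduce the error of the depth to that of $\widehat H$.

**Lemma 1.** *If $Q\ge q$, then for all $x$ and $o$,*

$$|\mathrm{MLVD}(x,o)-\mathrm{POIFD}(x,o)|\lesssim\frac1{\lambda(o)}\int_o\|\widehat H_{\xi(s)}-H_s\|_\infty\,d\lambda(s).$$

**Proof:** Fix $s$, drop the subscripts and let $\delta=\|\widehat H-H\|_\infty$. Then $|\widehat Q-Q|\le\delta$. Also $\|\widehat F-F\|_\infty\le4\delta/q$. This is trivial if $\delta\ge q/2$, and otherwise follows from $\widehat Q\ge q/2$ and $|\widehat H-F\widehat Q|\le2\delta$.

For $[0,1]$-valued functions $a,b,\hat a,\hat b$, let $R=\int ab/\int b$ and $\widehat R=\int\hat a\hat b/\int\hat b$. Since $(\widehat R-R)\int b=\widehat R\int(b-\hat b)+\int(\hat a\hat b-ab)$, we have

$$|\widehat R-R|\int b\le\int|\hat b-b|+\int|\hat a\hat b-ab|.\tag{6}$$

Apply this with $a=\psi(F_s(x(s)))$, $b=\mathbb I_o\,\phi(Q)$ and their estimates, noting that $\int b\ge\lambda(o)\min_{[q,1]}\phi$. □

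**Lemma 2.** *The variable $R_k=k^{-1}\sum_{i\le k}d_S(s,t_i)^d$ is stochastically dominated by $CN^{-1}\sum_{j\le k}\mathcal E_j$, where the $\mathcal E_j$ are independent standard exponentials. Moreover, for $0<\gamma\le1$ and $p\ge1$,*

$$\Big\|\frac1k\sum_{i\le k}d_S(s,t_i)^\gamma\Big\|_p\lesssim p\,(k/N)^{\gamma/d},\qquad \mathrm E\,d_S(s,t_i')^\gamma\lesssim m^{-\gamma/d}.$$

**Proof:** Each half has at least $m/3$ locations. Its distance from $s$ therefore exceeds $r$ with probability at most $\exp(-cmr^d)$, which gives the last bound. Before relabeling, the variables $cm\,d_S(s,t_i)^d$ are dominated by $n$ independent standard exponentials. By Rényi's representation of exponential order statistics, the sum of the $k$ smallest of these has the law of

$$\sum_{j\le k}\frac{k-j+1}{n-j+1}\,\mathcal E_j\le\frac kn\sum_{j\le k}\mathcal E_j .$$

This proves the domination, and hence $\|R_k\|_p\lesssim pk/N$. Jensen's inequality gives the remaining bound. □

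Say that a variable $U\ge0$ has *type* $(v,b)$ if $\Pr\{U>C(\sqrt{vz}+bz)\}\le4e^{-z}$ for all $z>0$. By Bernstein's inequality, this holds for the absolute value of a sum of independent centered variables bounded by $b$, with total variance at most $v$. If $U_1,\dots,U_M$ have type $(v,b)$, a union bound and integration give

$$\big\|\max_jU_j\big\|_p\lesssim\sqrt{v(p+\log M)}+b(p+\log M),\qquad p\ge1.\tag{7}$$

The next lemma is a version of a classical oscillation bound [see Stute, 1982] for variables that need not be identically distributed.

**Lemma 3.** *Let $V_1,\dots,V_k$ be independent with values in $(-\infty,\infty]$, and let $Z(u)=k^{-1}\sum_i\{\mathbb I(V_i\le u)-\Pr(V_i\le u)\}$. If $I\subset\mathbb R$ is an interval with $k^{-1}\sum_i\Pr(V_i\in I)\le a$, then the oscillation of $Z$ on $I$ has type $(a/k,1/k)$. In particular, $\|Z\|_\infty$ has type $(1/k,1/k)$.*

**Proof:** Let $U$ be $k$ times the oscillation. It is at most twice the supremum over $u$ of the absolute centered count of $I\cap(-\infty,u]$. Symmetrization costs another factor two [van der Vaart and Wellner, 1996, Section 2.3]. Given the $V_i$, the symmetrized supremum is at most the maximal absolute value of a simple random walk with $N_I=\sum_i\mathbb I(V_i\in I)$ steps. By Lévy's maximal inequality, for $0<t\le1/4$,

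$$\mathrm Ee^{tU}\le4\,\mathrm Ee^{8t^2N_I}\le4\exp\{(e^{8t^2}-1)ka\}\le4e^{16t^2ka}.$$

Chernoff's bound gives the first claim. For the second, take $I=\mathbb R$ and use $Z(-\infty)=0$. □

Let $\mathcal F$ be the $\sigma$-field generated by the first-half locations. The relabeling is $\mathcal F$-measurable. Given $\mathcal F$, the triples formed by $X_i$, $O_i$ and the second-half locations of unit $i$ are therefore still i.i.d. In particular, $\mathrm E(A_k'\mid\mathcal F)$ does not depend on $k$. Put

$$Z_k=A_k-\mathrm E(A_k\mid\mathcal F),\qquad Z_k'=A_k'-\mathrm E(A_k'\mid\mathcal F),\qquad b_k=\frac1k\sum_{i\le k}(H_{t_i}-H_s).$$

Writing $\nabla_l=\Pi_{w_l}-\Pi_{w_{l-1}}$ and telescoping, we obtain

$$
\begin{aligned}
\widehat H_s-H_s={}&(\Pi_{w_J}H_s-H_s)+\Pi_{w_0}b_{k_0}+\sum_{l=1}^J\nabla_lb_{k_l}\\
&+\Pi_{w_0}Z_n'+\Pi_{w_0}(Z_{k_0}-Z_{k_0}')+\sum_{l=1}^J\nabla_lZ_{k_l}.
\end{aligned}\tag{8}
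$$

A single level suffices for consistency, and no Hölder condition is needed. We assume that $Q$ is continuous. This follows, by dominated convergence, from condition A1 of Cavazzutti et al. [2027], under which each fixed point lies on the boundary of $O$ with probability zero.

**Theorem 1** (Strong uniform consistency)**.** *In the setting of Section 2, without H1–H3, let $Q$ be continuous and positive. Let $m=m_n\ge2$ be arbitrary. Take $J=0$, $w_0=0$ and $k_0=k\le n$, and suppose that*

$$k/\log n\to\infty,\qquad k/(nm)\to0,\qquad\nu\to0,\qquad\log K=O(\log n).$$

*Then $\mathrm{Err}_0(\mathrm{MLVD})\to0$ almost surely as $n\to\infty$.*

**Proof:** Since the paths and the marginals are continuous, Pólya's theorem shows that $s\mapsto H_s$ is continuous for $\|\cdot\|_\infty$. By compactness, for every $\eta>0$ there is $C_\eta$ such that $\|H_s-H_t\|_\infty\le\eta+C_\eta d_S(s,t)^d$. By (8), at each seed $\xi$,

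$$\|\widehat H_\xi-H_\xi\|_\infty\le\eta+C_\eta R_k+\|Z_n'\|_\infty+\|Z_k\|_\infty+\|Z_k'\|_\infty .$$

Lemma 2 gives $\Pr(R_k>2Ck/N)\le(2/e)^k$. Together with Lemma 3, this shows that for large $n$ the right side exceeds $5\eta$ with probability at most $13e^{-c_\eta k}$, for some $c_\eta>0$. These probabilities, multiplied by $K$, are summable in $n$. The Borel–Cantelli lemma, $\nu\to0$ and Lemma 1 with $q=\min Q$ complete the proof. □

### 4.2 *Rates of convergence*

Let $\pi_{s,t}(u)$ be the probability that exactly one of $Y(s)\le u$ and $Y(t)\le u$ holds. Clearly $|H_s-H_t|\le\pi_{s,t}$.

**Lemma 4.** *Under H1–H3, with $\delta=d_S(s,t)^\beta$ and $0<w\le1$,*

$$\|\pi_{s,t}\|_\infty\lesssim\delta^\alpha,\qquad\|\Pi_w\pi_{s,t}\|_\infty\lesssim\delta\,w^{\alpha-1}.$$

**Proof:** By H1 and H3, $\pi_{s,t}(u)\le L\delta+\Pr(|X(s)-u|\le L\delta)$. The first bound follows from H2, and it implies the second when $\delta\ge w$. When $\delta<w$, Fubini's theorem gives

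$$\int_u^{u+w}\Pr(|X(s)-y|\le L\delta)\,dy\le2L\delta\,\Pr\{u-Lw\le X(s)\le u+(1+L)w\}\lesssim\delta w^\alpha .$$

Divide by $w$ and use $L\delta\le L\delta w^{\alpha-1}$. □

**Proposition 1.** *Assume H1–H3 and use the levels of Section 3.2. For all $n$ larger than a constant, all $m\ge2$, $s\in S$ and $p\ge1$,*

$$\big\|\,\|\widehat H_s-H_s\|_\infty\big\|_p\lesssim p\,r(n,m).$$

**Proof:** We may assume $m\le m_*$.

*Step 1: the levels.* From (5),

$$e_l/w_l^\alpha=\big\{\Lambda_l/(Nw_l^{\alpha+d/\beta})\big\}^\kappa .$$

At $l=0$ this equals $\{\Lambda_0/(nw_0^\alpha)\}^\kappa$, which is below one for large $n$ by (4). It grows by a bounded factor at each step. Hence $e_l\lesssim w_l^\alpha$ for all $l\le J$, and $w_J^{\alpha+d/\beta}\asymp\Lambda_J/N\ge1/N$. It follows that

$$J\lesssim\log N,\qquad w_J^\alpha\asymp e_J\lesssim(\log N/N)^{\alpha\beta/(\alpha\beta+d)}.$$

Next,

$$\Lambda_lw_l^\alpha/e_l^2=N\big(\Lambda_lw_l^{2-\alpha}/N\big)^{d/(2\beta+d)}.$$

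This quantity is nonincreasing in $l$, and at $l=0$ it equals $n\{\Lambda_0/(nw_0^\alpha)\}^{d/(2\beta+d)}\le n$. It is bounded away from zero for $l\le J$, because $e_l\lesssim w_l^\alpha$. It is therefore of the same order as $k_l$, and

$$(k_l/N)^{\beta/d}w_l^{\alpha-1}\asymp e_l,\qquad(\Lambda_lw_l^\alpha/k_l)^{1/2}\asymp e_l,\qquad\Lambda_l/k_l\asymp e_l^2/w_l^\alpha\lesssim e_l.\tag{9}$$

The sum $\sum_{l\le J}e_l$ is of order $e_0$ if $\theta>0$, of order $e_J$ if $\theta<0$, and equal to $(J+1)N^{-\kappa}$ if $\theta=0$. In each case it is $\lesssim r(n,m)$.

*Step 2: the bias.* By H2, $\|\Pi_{w_J}H_s-H_s\|_\infty\le Lw_J^\alpha\le Le_J$. Lemmas 2 and 4 give

$$\big\|\,\|\Pi_wb_k\|_\infty\big\|_p\lesssim p\,(k/N)^{\beta/d}w^{\alpha-1}.$$

By (9), the first line of (8) contributes at most $Cp\sum_le_l$.

*Step 3: the stochastic terms, level by level.* By Lemma 3, $Z_n'$ contributes at most $Cpn^{-1/2}$. Now fix $l$, write $k=k_l$ and $w=w_l$, and condition on $\mathcal F$.

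The function $\mathrm E(A_k+A_k'\mid\mathcal F)$ is continuous, nondecreasing and bounded by two. It increases by at most $2Lw^\alpha$ over any interval of length $w$. Cut $\mathbb R$ at one point for each positive multiple of $3Lw^\alpha$ that this function crosses. This yields $M\lesssim w^{-\alpha}$ closed intervals, and consecutive cut points are more than $w$ apart. By Lemma 3, the oscillations of $Z_k$ and $Z_k'$ on each interval have type $(w^\alpha/k,1/k)$.

For $l\ge1$, $\nabla_lZ_k(u)$ is an average of increments of $Z_k$ over intervals of length at most $w$. It is thus bounded by twice the largest of these oscillations. By (7),

$$\big\|\,\|\nabla_lZ_{k_l}\|_\infty\big\|_p\lesssim p\,\bar e_l,\qquad\bar e_l:=\Big\{\frac{w_l^\alpha\log(e/w_l)}{k_l}\Big\}^{1/2}+\frac{\log(e/w_l)}{k_l}.$$

For $l=0$, we bound $\|Z_k-Z_k'\|_\infty$ by the largest oscillations of $Z_k$ and $Z'_k$, plus the maximum of $|Z_k-Z_k'|$ over the cut points. At a cut point, $Z_k-Z_k'$ is an average of $k$ independent centered variables bounded by two. By Lemmas 2 and 4, their average variance is at most a constant times

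$$a=\frac1k\sum_{i\le k}d_S(s,t_i)^{\alpha\beta}+m^{-\alpha\beta/d}.$$

So $|Z_k-Z_k'|$ has conditional type $(a/k,1/k)$ there. Since $k\le n$, Lemma 2 gives $\|a^{1/2}\|_p\lesssim(pw_0^\alpha)^{1/2}$. Applying (7) conditionally and then integrating, we get

$$\big\|\,\|Z_{k_0}-Z_{k_0}'\|_\infty\big\|_p\lesssim p\,\bar e_0 .$$

If $\theta\ne0$, then $\bar e_l\lesssim e_l$ by (9), and the proof is complete.

*Step 4: the critical case.* Let $\theta=0$, so that $e_l=e_0=N^{-\kappa}$ for all $l$. Level zero is covered by Step 3, since $\bar e_0\lesssim e_0\log N$. We bound $U=\sum_{l\ge1}\nabla_lZ_{k_l}$ as a whole, conditionally on $\mathcal F$.

For fixed $u$, $U(u)$ is the centered sum over $i$ of the independent variables

$$\sum_{l=1}^Jk_l^{-1}\,\mathbb I(i\le k_l)\,g_l(Y_i(t_i)),\qquad\text{where }|g_l|\le\mathbb I_{(u,u+2w_l]}.$$

By (9), these are bounded by $\sum_lk_l^{-1}\lesssim e_0^2w_J^{-\alpha}\lesssim e_0$. Their second moments add up to at most

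$$C\sum_{l\le l'}\frac{w_{l'}^\alpha}{k_l}\lesssim\sum_l\frac{w_l^\alpha}{k_l}\lesssim Je_0^2 .$$

Hence $|U(u)|$ has type $(Je_0^2,e_0)$.

To pass to the supremum, let $\Gamma=\sum_{l\ge1}(\Pi_{w_l}+\Pi_{w_{l-1}})A_{k_l}$. This is a sum over $i$ of independent nondecreasing functions with values in $[0,Ce_0]$. Its conditional mean is continuous and at most $2J$. Cut $\mathbb R$ into $M\lesssim J/e_0$ intervals, on each of which this mean increases by at most $e_0$. On such an interval, the oscillation of $U$ is at most the increment of $\Gamma$ plus the mean of that increment. This is at most $2e_0$ plus a variable of type $(e_0^2,e_0)$. Since $J+\log M\lesssim\log N$, (7) yields

$$\big\|\,\|U\|_\infty\big\|_p\lesssim e_0\sqrt{J(p+\log N)}+e_0(p+\log N)\lesssim p\,N^{-\kappa}\log N.\qquad\square$$

**Theorem 2** (Finite-sample bound)**.** *Assume H1–H3 and use the levels of Section 3.2. For all $n,m\ge2$, $G\in[0,1]$ and $z\ge1$, with probability at least $1-e^{-z}$,*

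$$\mathrm{Err}_G(\mathrm{MLVD})\le C\big\{z+\log\min(K,1/G)\big\}\,r(n,m)+C\nu^{\alpha\beta}.$$

*In particular, let the seeds be a maximal $n^{-1/(2\alpha\beta)}$-separated set. Then*

$$\sup_{\mathcal M}\mathrm E\,\mathrm{Err}_G(\mathrm{MLVD})\lesssim\log(e/G)\,r(n,m)\qquad(G>0),$$

*and $\mathrm{Err}_0(\mathrm{MLVD})=O\{r(n,m_n)\log n\}$ almost surely, for every sequence $m_n\ge2$.*

**Proof:** For bounded $n$ the inequality is trivial, because the error is at most one. Otherwise, let $\delta(s)=\|\widehat H_{\xi(s)}-H_{\xi(s)}\|_\infty$, and let $W$ be the supremum of its averages over admissible windows. By Lemmas 1 and 4, $\mathrm{Err}_G\lesssim W+\nu^{\alpha\beta}$. By Jensen's inequality,

$$W^p\le\min\Big\{G^{-1}\!\int\delta^p\,d\lambda,\ \sum_{j\le K}\delta(\xi_j)^p\Big\}.$$

Proposition 1 then gives $\mathrm EW^p\le\min(K,1/G)\{Cp\,r(n,m)\}^p$. Apply Markov's inequality with $p=z+\log\min(K,1/G)$.

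For the stated seeds, $\nu^{\alpha\beta}\le n^{-1/2}$ and $K\lesssim n^{d/(2\alpha\beta)}$. Integrating in $z$ gives the bound in expectation. Taking $z=2\log n$ and using the Borel–Cantelli lemma gives the last claim. □

**Remark 1** (Gaussian fields)**.** For $\alpha=1$, Theorem 2 also holds if H1 is replaced by the assumption that $X$ is Gaussian with $\mathrm E\{X(s)-X(t)\}^2\le L^2d_S(s,t)^{2\beta}$. This covers the Matérn model M0 of Cavazzutti et al. [2027], with $\beta=0.45$.

Indeed, H1 enters only through Lemma 4, whose first bound implies the second when $\alpha=1$. By H2 the variances are bounded below. After a common affine change, $X(s)=U$ is standard normal and $X(t)=(1+a)U+V$, with $V$ independent of $U$ and $a^2+\mathrm EV^2\lesssim\delta^2$. If $|a|>1/2$, then $\delta\gtrsim1$ and there is nothing to prove. Otherwise, $u$ separates the two values with probability $\mathrm E|\Phi(u)-\Phi((u-V)/(1+a))|\lesssim|a|+\mathrm E|V|\lesssim\delta$, where $\Phi$ is the standard normal distribution function.

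**Remark 2** (Discretized queries)**.** Let $(\tilde x,\tilde o)$ be any reconstruction of $(x,o)$, possibly depending on the data, with $\lambda(o),\lambda(\tilde o)\ge G>0$. By (6), H2 and H3,

$$|\mathrm{MLVD}(\tilde x,\tilde o)-\mathrm{POIFD}(x,o)|\le\mathrm{Err}_G(\mathrm{MLVD})+C\sup_{o\cap\tilde o}|\tilde x-x|^\alpha+C\lambda(o\triangle\tilde o)/G .$$

## 5 Optimality

The lower bounds already hold for $O=o=S$ and continuous queries. We use the Hellinger affinity $\int\sqrt{dP\,dP'}$. It is multiplicative over products, does not decrease under measurable maps, and its square is at most $2\int\min(dP,dP')$ [see Tsybakov, 2009, Chapter 2].

### 5.1 *A family of random fields*

For $0<r\le1$, let $\mathcal N_r$ be a maximal subset of $S$ with mutual distances greater than $r$. For $z\in\mathcal N_r$, define the tent

$$\tau_{r,z}(s)=\min\{1,(2-d_S(s,z)/r)_+\}.$$

At each point some tent equals one and, by comparing volumes, at most $C_0=c_S^26^d$ tents are nonzero. Hence, if $|c_z|\le1$, the function $r^\beta\sum_zc_z\tau_{r,z}$ is bounded by $C_0r^\beta$ and is $\beta$-Hölder with constant $2C_0$.

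Since there is no measurement noise, perturbations must be hidden by the roughness of the paths themselves. For $0<v\le1$, put $r_i=2^{-i}v^{1/\beta}$ and

$$W_v=\sum_{i\ge0}\frac{r_i^\beta}{(i+1)^2}\sum_{z\in\mathcal N_{r_i}}\zeta_{i,z}\,\tau_{r_i,z},$$

where the $\zeta_{i,z}$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Then $|W_v|\le2C_0v$, and $W_v$ is $\beta$-Hölder with constant $4C_0$.

Symmetric unimodality is preserved by convolution and weak limits [Dharmadhikari and Joag-Dev, 1988, Chapter 1]. One summand of $W_v(s)$ has the form $v\zeta_{0,z}$. Thus $W_v(s)$ has a symmetric unimodal density $\rho\le1/v$. From $1/2\le1/4+2C_0v\,\rho(v/4)$ we obtain

$$\rho\ge(8C_0v)^{-1}\quad\text{on }[-v/4,v/4].\tag{10}$$

In this section $J\ge1$ is a free integer, with $J=1$ if $\alpha=1$. Choose widths $v_l=2^{1-l}v_1\le1$ and numbers $0<\gamma_l\le c_0$, for $l=1,\dots,J$. The constant $c_0\le1/(4C_0)$ is fixed after Lemma 5. Put

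$$h_l=(\gamma_lv_l)^{1/\beta},\qquad M=\lceil v_1^{-\alpha}\rceil,\qquad u_a=(4C_0+2)a,\qquad\Delta=\sum_{l=1}^J\gamma_lv_l^\alpha .$$

Let $\omega=(\omega_{a,l,z})$ be an array of bits indexed by $1\le a\le M$, $l\le J$ and $z\in\mathcal N_{h_l}$. Let $\varepsilon>0$ be a small constant. Under the law $P^\omega$, a unit receives the label $(a,l)$ with probability $\varepsilon^2v_l^\alpha$. It then belongs to *group* $a$ and equals

$$X=\varepsilon\Big(u_a+W_{v_l}+h_l^\beta\sum_z\omega_{a,l,z}\tau_{h_l,z}\Big).$$

Otherwise $X$ is constant, with value uniform on a fixed interval of length $1/\varepsilon$ lying above all groups. The labels have total probability at most $C\varepsilon^2\le1/4$.

These laws belong to $\mathcal M$ for small $\varepsilon$. Condition H1 holds with constant $6C_0\varepsilon$. For H2, note that the ranges of the groups are more than $\varepsilon$ apart. An interval of length $y\le\varepsilon$ therefore has labeled mass at most

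$$\varepsilon^2\sum_lv_l^\alpha\min\{1,y/(\varepsilon v_l)\}\lesssim\varepsilon^2(y/\varepsilon)^\alpha\le\varepsilon y^\alpha,$$

where we used that $\alpha<1$ or $J=1$. For $y>\varepsilon$ the same bound follows from the total labeled mass. The unlabeled mass is at most $(\varepsilon y)^\alpha$.

Let $f_a^\omega(s)=\psi(F_s^\omega(\varepsilon u_a))$. It depends only on those bits of group $a$ whose tents do not vanish at $s$. For each $l$, choose a tent of radius $h_l$ that equals one at $s$, and call the corresponding $J$ bits of group $a$ *selected*. All shifts at level $l$ lie in $[0,v_l/4]$, and $F^\omega_s(\varepsilon u_a)\le1/4$. By (10) and the slope condition on $\psi$, whatever the other bits are,

$$\text{switching the selected bits from all 0 to all 1 changes }f_a^\omega(s)\text{ by at least }2c\Delta.\tag{11}$$

Finally, let $g(s,u)$ be bounded and Borel, with $g(\cdot,u^\circ)=0$ for some $u^\circ\in\mathbb R$. Then

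$$\sup_{x\in\mathcal C(S)}\Big|\int g(s,x(s))\,d\lambda\Big|\ge\frac12\int\max_{a\le M}|g(s,\varepsilon u_a)|\,d\lambda.\tag{12}$$

To see this, choose $x(s)\in\{u^\circ,\varepsilon u_1,\dots,\varepsilon u_M\}$ first to maximize and then to minimize $g(s,\cdot)$. The two integrals differ by at least the integral on the right. By the theorems of Lusin and Tietze, both choices agree with continuous functions outside sets of arbitrarily small measure.

### 5.2 *Minimax lower bound*

Assume that $v_1\le m^{-\beta/d}$. Consider the data of one unit with label $(a,l)$, under two arrays that differ in one bit. Let $1-\eta_l$ be the smallest possible affinity between the two laws.

**Lemma 5.** *We have*

$$\eta_l\lesssim mh_l^d\times\begin{cases}\gamma_l^2+mv_l^{d/\beta}&\text{in all cases},\\ \gamma_l^2&\text{if }d>2\beta,\\ \gamma_l^2\log^5(e/\gamma_l)&\text{if }d=2\beta.\end{cases}$$

**Proof:** Drop the index $l$, and let $z$ be the center of the tent whose bit is changed. Condition on the unit's locations $s_1,\dots,s_m$, which are almost surely distinct. Let $i_j$ be the least $i\ge0$ such that all other locations are farther than $3r_i$ from $s_j$. Some tent of radius $r_{i_j}$ equals one at $s_j$ and vanishes at the other locations. Distinct $j$ give distinct tents.

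Changing the bit alters $X(s_j)/\varepsilon$ by at most $h^\beta$, and only if $s_j\in B_{2h}(z)$. The same change in the data results from translating the variables $\zeta$ attached to the tents just chosen, the $j$th by at most $(i_j+1)^22^{i_j\beta}\gamma$. The square root of the density of $\zeta$ has a square-integrable derivative, so a translation by $y$ has affinity at least $1-Cy^2$. One minus the conditional affinity of the data is therefore at most

$$\sum_{j\le m}\mathbb I\{s_j\in B_{2h}(z)\}\min\{1,C(i_j+1)^44^{i_j\beta}\gamma^2\}.$$

The joint affinity is the mean of the conditional one. For $i\ge1$, the event $i_j=i$ requires another location within $6r_i$ of $s_j$. Given $s_j$, this has probability $\lesssim mv^{d/\beta}2^{-id}$. Hence

$$\eta\lesssim mh^d\Big[\gamma^2+mv^{d/\beta}\sum_{i\ge1}2^{-id}\min\{1,(i+1)^44^{i\beta}\gamma^2\}\Big].$$

The first two bounds follow, since $mv^{d/\beta}\le1$. For the third, split the sum where $2^{i\beta}\gamma$ crosses one. □

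Since $mh_l^d\le c_0^{d/\beta}$, we can fix $c_0$ so that $\eta_l\le1/2$ always. Put $T=n\sum_lv_l^\alpha\eta_l$.

**Lemma 6.** *If $2^Je^{16T}\le2M$, then every estimator $\widehat D$ satisfies*

$$\max_\omega\mathrm E^\omega\sup_{x\in\mathcal C(S)}|\widehat D(x)-\mathrm{POIFD}^\omega(x,S)|\gtrsim\Delta .$$

**Proof:** Give the bits independent fair priors. Fix $s$, and let $\hat f_1,\dots,\hat f_M$ be any statistics. Say that group $a$ *fails* if $|\hat f_a-f_a^\omega(s)|\ge c\Delta$.

Condition on all labels and on all bits other than the $MJ$ selected ones. Let $n_{a,l}$ count the units with label $(a,l)$, and put $T_a=\sum_ln_{a,l}\eta_l$. Compare the laws of the data of group $a$ when its selected bits are all 0 and all 1. Each unit depends on one selected bit only, so the affinity is at least $\prod_l(1-\eta_l)^{n_{a,l}}\ge e^{-2T_a}$. Each of the two configurations has prior probability $2^{-J}$. By (11), every rule fails in group $a$ with probability at least $2^{-J-1}e^{-4T_a}$.

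Under our conditioning, the pairs formed by the selected bits and the data of each group are independent, and the unlabeled units carry no information. The posterior is thus a product over groups. Maximizing each factor separately and then taking expectations, we see that the probability of no failure is at most

$$\prod_{a\le M}\big(1-2^{-J-1}e^{-4T_a}\big).$$

Since $\mathrm ET_a\le T$, we have $\sum_aT_a\le2MT$ with probability at least $1/2$. On that event, at least $M/2$ groups have $T_a\le4T$. Some group therefore fails with probability at least $(1-e^{-1/8})/2$, and

$$\mathrm E\max_a|\hat f_a-f_a^\omega(s)|\gtrsim\Delta.\tag{13}$$

Let $\hat\omega$ minimize the uniform distance between $\widehat D$ and $\mathrm{POIFD}^{\hat\omega}(\cdot,S)$ over a countable dense subset of $\mathcal C(S)$. The population depths are continuous in $x$ by H2. So the uniform distance between those of $\hat\omega$ and $\omega$ is at most twice the error of $\widehat D$. By (12) with $u^\circ=0$, this distance is at least $\frac12\int\max_a|f_a^{\hat\omega}-f_a^\omega|\,d\lambda$. Apply (13) with $\hat f_a=f_a^{\hat\omega}(s)$ and integrate over $s$. □

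**Theorem 3** (Minimax rate)**.** *Suppose that $d>2\beta$ or $\alpha\le\alpha_*$. For all $n,m\ge2$, even if $\mu$ is known,*

$$\inf_{\widehat D}\ \sup_{\mathcal M,\ O=S}\ \mathrm E\sup_{x\in\mathcal C(S)}|\widehat D(x)-\mathrm{POIFD}(x,S)|\gtrsim r(n,m).$$

*Consequently, for each fixed $G\in(0,1]$, the minimax risk for $\mathrm{Err}_G$ over $\mathcal M$ is of order $r(n,m)$, and the MLVD of Theorem 2 attains it. If $d=2\beta$ and $\alpha>\alpha_*$, the lower bound holds with $r(n,m)(\log n)^{-5/4}$ in place of $r(n,m)$.*

**Proof:** For the term $n^{-1/2}$, let $X\equiv U/\varepsilon$. Compare the uniform density for $U$ on $[0,1]$ with the density $1+\frac12n^{-1/2}(\mathbb I_{[0,1/8]}-\mathbb I_{(1/8,1/4]})$. Both laws are in $\mathcal M$ for small $\varepsilon$, and their $\chi^2$ divergence is $1/(16n)$. The depths of $x\equiv1/(8\varepsilon)$ differ by at least $c_\psi n^{-1/2}/16$. Le Cam's two-point bound gives the order $n^{-1/2}$.

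This settles bounded $n$ and $m>m_*$. We may now assume that $n$ is large and that (4) holds. We apply Lemmas 5 and 6, using the identities

$$nv_l^\alpha\,mh_l^d=Nv_l^{\alpha+d/\beta}\gamma_l^{d/\beta},\qquad 2+d/\beta=1/\kappa .$$

Below, $c_1\in(0,1)$ is a sufficiently small constant. The implicit constants in the bounds for $T$ and $\log M$ do not depend on it.

*Case $\alpha>\alpha_*$.* Take $J=1$, $v_1=m^{-\beta/d}$ and $\gamma_1=\{c_1\log m/(nv_1^\alpha)\}^\kappa$. By (4), $\gamma_1\le c_0$ for large $n$. If $d>2\beta$, then $T\lesssim c_1\log m$, while $\log M\ge(\alpha\beta/d)\log m$. Lemma 6 applies, and

$$\Delta=\gamma_1v_1^\alpha\asymp\big\{\log m/(nm^{\alpha(\beta+d)/d})\big\}^\kappa .$$

If $d=2\beta$, multiply $\gamma_1$ by $(\log n)^{-5\kappa}=(\log n)^{-5/4}$. Since $\log(e/\gamma_1)\lesssim\log n$ for large $n$, we again have $T\lesssim c_1\log m$.

*Case $\alpha<\alpha_*$.* Take $J=1$ and $\gamma_1=c_0$, and define $v_1$ by $Nv_1^{\alpha+d/\beta}=c_1\log N$. By (4), $v_1\le m^{-\beta/d}$ for large $n$. The first bound of Lemma 5 gives $T\lesssim c_1\log N$, while $\log M\gtrsim\log N$. Lemma 6 applies, and $\Delta=c_0v_1^\alpha\asymp(\log N/N)^{\alpha\beta/(\alpha\beta+d)}$.

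*Case $\alpha=\alpha_*$.* Now $\alpha+d/\beta=\alpha/\kappa$. Define $v_*$ by $v_*^\alpha=N^{-\kappa}$, and take

$$J=\lfloor c_1\log n\rfloor,\qquad v_l=2^{J-l}v_*,\qquad\gamma_l=c_0(v_*/v_l)^\alpha .$$

By (4), $mv_*^{d/\beta}=(m^{\alpha\beta/d}/n)^{d/(\alpha\beta+d)}\lesssim n^{-1/4}$. For small $c_1$ and large $n$, it follows that

$$mv_l^{d/\beta}\le c_0^24^{-J}\le\gamma_l^2\qquad\text{for all }l.$$

In particular $v_1\le m^{-\beta/d}$. As $Nv_l^{\alpha+d/\beta}\gamma_l^{1/\kappa}=c_0^{1/\kappa}$, the first bound of Lemma 5 gives $T\lesssim J$. Also $M\ge2^{-J}N^\kappa$. Lemma 6 applies for small $c_1$, and $\Delta=c_0JN^{-\kappa}\asymp N^{-\kappa}\log N$.

The window $o=S$ is admissible for every $G$, so the minimax statement follows from Theorem 2. □

### 5.3 *Comparison with the original Voronoi Depth*

The POVD uses one reference distribution per cell. With the simplicial or halfspace depth, $o=S$ and the query evaluated exactly, it has the form considered next.

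**Proposition 2.** *Let $E_1,\dots,E_K$ be a deterministic Borel partition of $S$, and let*

$$\widehat D(x)=\sum_{j\le K}\int_{E_j}\hat g_j(x(s))\,d\lambda(s),$$

*where the $\hat g_j$ are data-dependent bounded Borel functions that vanish for sufficiently negative arguments. There is a law in $\mathcal M$ with $O=S$ such that, whatever the data,*

$$\sup_{x\in\mathcal C(S)}|\widehat D(x)-\mathrm{POIFD}(x,S)|\gtrsim K^{-\alpha\beta/d}.$$

**Proof:** Use the family of Section 5.1 with $J=1$, $\gamma_1=c_0$ and $h_1=c_1K^{-1/d}$, so that $\Delta\asymp K^{-\alpha\beta/d}$. Discard cells of measure zero. By (12) and the triangle inequality, the error under $P^\omega$ is at least

$$\frac12\sum_j\int_{E_j}|f_1^\omega-\hat g_j(\varepsilon u_1)|\,d\lambda\ \ge\ \frac14\sum_j\frac1{\lambda(E_j)}\iint_{E_j^2}|f_1^\omega(s)-f_1^\omega(t)|\,d\lambda(s)\,d\lambda(t).$$

The last sum is an integral against a probability measure on pairs $(s,t)$. Pairs at distance at most $3h_1$ have mass at most $Kc_S(3h_1)^d$, which is at most $1/2$ for small $c_1$. For any other pair, the bit selected at $s$ does not affect $f_1^\omega(t)$. By (11), the average of $|f_1^\omega(s)-f_1^\omega(t)|$ over $\omega$ is then at least $c\Delta$. Some $\omega$ therefore has error at least $c\Delta/8$. □

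Condition V3 forces $K\le m$. Under it, the original construction can reach the rate $n^{-1/2}$ over $\mathcal M$ only if $m\gtrsim n^{d/(2\alpha\beta)}$. In contrast, $r(n,m)\asymp n^{-1/2}$ if and only if

$$m\gtrsim\begin{cases}(n^{d/(2\beta)}\log n)^{\alpha_*/\alpha},&\alpha>\alpha_*,\\ n^{d/(2\beta)}(\log n)^{1/\kappa},&\alpha=\alpha_*,\\ n^{d/(2\alpha\beta)-1/2}\log n,&\alpha<\alpha_*.\end{cases}$$

Each threshold is smaller than $n^{d/(2\alpha\beta)}$ by a power of $n$. When $d>2\beta$ or $\alpha\le\alpha_*$, Theorem 3 shows that it is necessary for every estimator. For instance, with $\alpha=\beta=1$ and $d=3$, the required number of measurements falls from $n^{3/2}$ to $n^{9/8}(\log n)^{3/4}$, and no further reduction is possible.

## 6 Conclusion and future developments

With noiseless measurements at independent random locations, two locations per function suffice to estimate the partially observed integrated depth consistently, uniformly over queries and windows. Under H1–H3 and for fixed $G>0$, (1) is the minimax rate whenever $d\ge2$, except that a gap of $(\log n)^{5/4}$ remains when $d=2$, $\beta=1$ and $\alpha>2/3$.

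For $d<2\beta$ and $\alpha>\alpha_*$, which includes Lipschitz curves on an interval with bounded marginal densities, we do not claim that (1) is optimal. Our upper bounds do not cover grids shared by all units or noisy measurements. The levels (5) depend on $\alpha$ and $\beta$, and a data-driven choice is a natural next step.
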